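# A Short Proof of Maybank's Upper Bound for the Probability of False Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maybank bounds the probability of falsely detecting an image structure by a binomial tail multiplied by the normalized Rao volume of the parameter space. His proof uses two local approximations to the Rao metric and assumes a covering of the parameter space which in general does not exist. The same bound is proved here from the two approximations alone, by calculating one expected volume. If the approximations are dropped, then the bound holds up to a factor tending to 1 at low noise, provided the parameter space is bounded with a null boundary and the rescaled Fisher information converges uniformly to a nondegenerate limit. For lines in a disc, Maybank's explicit bound is proved with no error term when $\gamma t\le 10^{-4}$, where $2t$ is the noise variance and $\gamma$ sets the tolerance for inliers.

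**Index Terms**—False detection, Fisher information, fractional covering, line detection, Rao metric, scan statistics.

## 1 Introduction

A detector which reports every structure with $r$ or more inliers will sometimes report a structure in measurements that are purely random. The probability $F$ of this event is not easy to control, because the structures form a continuum $T$. The main result of Maybank [8, (11)] is
$$F\le n\sum_{i=r}^{N}\binom Ni p_m^{\,i}(1-p_m)^{N-i}.\tag{1}$$
Here $N$ is the number of measurements, $n$ is the Rao volume of $T$ divided by the nominal volume of one small ellipsoid, and $p_m$ is the supremum of the probabilities of certain enlarged inlier regions.

This paper proves (1) from the following observation. If one parameter value is detected, then a whole ellipsoid of parameter values is detected when the enlarged regions are used. The expected volume of the set of such values is easily bounded, and Markov's inequality gives (1).

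The proof has three merits: 1) It takes a few lines, and no sample points are chosen in $T$. 2) It uses the two local approximations made in [8], but not the covering assumed there. 3) It has an exact form, from which the effects of the approximations can be found. Under the regularity conditions of Theorem 2, they cost at most a factor $1+o(1)$ at low noise. For lines with $\gamma t\le10^{-4}$, they cost nothing (Theorem 3).

Section 2 reviews earlier arguments and Section 3 fixes the notation. The proof of (1) is complete in Section 4.1. The remainder of Section 4 and the application to lines in Section 5 go beyond [8] by removing the approximations. Section 6 concludes.

## 2 Bounds for False Detection

Binomial tails are used to control false detections in Stewart's MINPRAN [11] and in the work of Desolneux, Moisan, and Morel [4]. Maybank [8] treats all the points of $T$ at once. He covers $T$ with $n$ ellipsoids and splits the event of a false detection according to the ellipsoid in which it occurs. Each part is transferred to the center of its ellipsoid by the triangle inequality, the probabilities are added, and a monotonicity argument from [11] is applied. No other proof of (1) is known to the present author.

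The covering is the weak step. The total volume of the $n$ ellipsoids equals that of $T$, so they would have to tile $T$. Low noise does not help. Kershner [6] shows that the least number of equal discs needed to cover a square is asymptotic, as the radius tends to zero, to $2\pi/\sqrt{27}=1.209\ldots$ times the ratio of the areas. Thus, even for a constant metric in two dimensions, the argument in [8] gives about $1.209\,n$ in place of $n$.

The proof below retains Maybank's use of the triangle inequality and replaces the covering with an expected volume. This device is known in other settings. It underlies Aldous's clumping heuristic [2], and it is related to the change of measure used for scan statistics by Siegmund and Yakir [10]. The closest precedent is Adler, Blanchet, and Liu [1, Section 6.1], who estimate the excursion probabilities of a Gaussian field using the volume of the excursion set at a slightly lowered level. The measure in Lemma 1 is a fractional covering, as studied by Lovász [7] and by Artstein-Avidan and Slomka [3]. The latter note that fractional coverings attain the volume ratio asymptotically in cases where ordinary coverings do not. The contribution here is the application of these ideas to (1), together with the estimates for lines.

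## 3 Probabilistic Model

### 3.1 Inliers and False Detections

The measurements are $N$ independent samples from a probability measure $P$ on a manifold $D$. In [8], $P$ is uniform. The parameter space $T$ is a subset of $\mathbb R^d$, possibly with some periodic coordinates, and each $\theta\in T$ specifies a structure $M(\theta)\subseteq D$.

Let $J(\theta)$ be a positive definite matrix depending continuously on $\theta$. In applications, $J$ is the Fisher information or an approximation to it. The Rao volume $V$ is the measure with density $\tau=(\det J)^{1/2}$, and it is assumed that $0<V(T)<\infty$. For $\gamma>0$, set
$$B(\gamma,\theta)=\{\theta'\in T:\tfrac12(\theta'-\theta)^\top J(\theta)(\theta'-\theta)\le\gamma\},\qquad A(\gamma,\theta)=\bigcup_{\theta'\in B(\gamma,\theta)}M(\theta').$$
Fix $\gamma$ and a threshold $r$ with $1\le r\le N$. A *false detection* occurs if, for some $\theta\in T$, the inlier region $A(\gamma,\theta)$ contains $r$ or more measurements. Its probability is $F$. A bound for $F$ applies to every algorithm which uses this test, however the algorithm searches $T$.

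The sets $T$ and $\{(x,\theta):x\in M(\theta)\}$ are taken to be countable unions of compact sets. This property is preserved by projections, so the events and sets used below are measurable.

Let $b(d)$ be the volume of the unit ball in $\mathbb R^d$, and define
$$v=(2\gamma)^{d/2}b(d),\qquad n=V(T)/v,\qquad p_m=\sup_{\theta\in T}P(A(4\gamma,\theta)),$$
$$S(p)=\sum_{i=r}^N\binom Ni p^i(1-p)^{N-i}.$$
Then (1) reads $F\le nS(p_m)$. A fixed set of probability $p$ contains $r$ or more measurements with probability $S(p)$. The function $S$ is nondecreasing, because $S(p)$ is also the probability that $[0,p]$ contains at least $r$ of $N$ independent uniform samples from $[0,1]$.

### 3.2 The Local Approximations

In [8, Sections 4.2 and 4.4], $J$ is treated as constant over neighboring ellipsoids and the boundary of $T$ is neglected. This yields the following two properties, for all $\theta,\phi\in T$.

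- **(H1)** $V(B(\gamma,\theta))=v$.
- **(H2)** If $\phi\in B(\gamma,\theta)$, then $B(\gamma,\theta)\subseteq B(4\gamma,\phi)$.

The first is the formula for the volume of an ellipsoid. The second is the triangle inequality, since replacing $\gamma$ by $4\gamma$ doubles the radius. They are hypotheses in Theorem 1 only.

## 4 Upper Bound for the Probability of False Detection

### 4.1 Proof of the Bound

**Theorem 1.** *If (H1) and (H2) hold, then $F\le nS(p_m)$ for all $N$ and $r$.*

**Proof.** Let $Z$ be the random set of those $\phi\in T$ for which $A(4\gamma,\phi)$ contains $r$ or more measurements. If there is a false detection at $\theta$, then $Z\supseteq B(\gamma,\theta)$ by (H2), thus $V(Z)\ge v$ by (H1). It follows from Markov's inequality and Fubini's theorem that
$$vF\le \mathrm E\,V(Z)=\int_T\mathrm{Prob}(\phi\in Z)\,dV(\phi)\le V(T)\,S(p_m).\qquad\square$$

Some hypothesis is necessary. If $T$ is so small that $n<1$ and $B(\gamma,\theta)=T$ for every $\theta$, then all the inlier regions coincide. In that case $F=S(p_m)$, and (1) fails whenever $p_m>0$.

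### 4.2 Exact Form of the Argument

The proof does not depend on the particular regions $A(4\gamma,\phi)$ or on the particular measure $V/v$.

**Lemma 1.** *Let $\nu$ be a finite measure on a space $\Phi$. Let $U(\phi)\subseteq D$, $\phi\in\Phi$, be sets such that $\{(x,\phi):x\in U(\phi)\}$ is measurable and $P(U(\phi))\le p\le1$. Suppose that, for each $\theta\in T$, the inclusion $A(\gamma,\theta)\subseteq U(\phi)$ holds for all $\phi$ in a set of $\nu$-measure at least 1. Then $F\le\nu(\Phi)S(p)$.*

**Proof.** Let $Z$ be the set of $\phi$ for which $U(\phi)$ contains $r$ or more measurements. A false detection forces $\nu(Z)\ge1$, thus $F\le\mathrm E\,\nu(Z)\le\nu(\Phi)S(p)$. $\square$

If the covering postulated in [8] is granted, then the conclusion drawn there is the special case in which $\nu$ counts the centers of the ellipsoids and $U(\phi)=A(4\gamma,\phi)$.

### 4.3 The Low Noise Limit

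Let $J=J_t$ depend on a noise level $t$, with $\gamma$ fixed.

**Theorem 2.** *Let $T\subset\mathbb R^d$ be bounded, with a boundary of Lebesgue measure zero. Suppose that $tJ_t\to G$ uniformly on $T$ as $t\to0$, where $G$ is continuous and positive definite on the closure of $T$. Then*
$$F\le(1+o(1))\,nS(p_m),\qquad t\to0,$$
*where the $o(1)$ term is independent of $N$, $r$, $P$, and the structures $M(\theta)$.*

**Proof.** Write $\|y\|_\theta^2=y^\top J_t(\theta)y/(2\gamma)$ and fix $0<\delta<1/2$. The ellipsoids
$$Q(\theta)=\{\phi\in\mathbb R^d:\|\phi-\theta\|_\theta\le1-2\delta\}$$
have Euclidean diameter $O(t^{1/2})$, uniformly in $\theta$. By uniform convergence and uniform continuity, if $t$ is small, then $\|\cdot\|_\phi\le(1+\delta)\|\cdot\|_\theta$ and $\tau(\phi)\ge(1-\delta)\tau(\theta)$ for all $\theta\in T$ and $\phi\in Q(\theta)\cap T$. For such $\phi$, each $\theta'\in B(\gamma,\theta)$ satisfies
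$$\|\theta'-\phi\|_\phi\le(1+\delta)(2-2\delta)\le2,$$
thus $A(\gamma,\theta)\subseteq A(4\gamma,\phi)$. Lemma 1 therefore applies, with $p=p_m$, to any finite measure $\nu$ on $T$ which gives mass at least 1 to every $Q(\theta)\cap T$.

Let $\lambda=(1-\delta)(1-2\delta)^d$. If $Q(\theta)\subseteq T$, then $V(Q(\theta))\ge\lambda v$, so the measure $V/(\lambda v)$ suffices for these $\theta$.

The remaining $\theta$ are within $O(t^{1/2})$ of $\partial T$. Divide $\mathbb R^d$ into cubes of side $\eta t^{1/2}$, with $\eta$ fixed and so small that $Q(\theta)$ contains any cube containing $\theta$. In each cube containing one of the remaining $\theta$, add a unit mass at a point of $T$. These cubes have total Lebesgue measure $o(1)$, because $\partial T$ is compact and null. Their number is thus $o(t^{-d/2})=o(n)$.

The resulting measure has total mass $(\lambda^{-1}+o(1))n$. The theorem follows because $\delta$ is arbitrary. $\square$

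## 5 Application to Line Detection

### 5.1 The Bound for Lines

Let $P$ be uniform on the unit disc $D$ and let $e(\alpha)=(\cos\alpha,\sin\alpha)$. For any real $\rho,\alpha$, set $M(\rho,\alpha)=\{x\in D:x\cdot e(\alpha)=\rho\}$. As in [8, Section 5], $T=[0,1)\times[0,2\pi)$, and the inliers are defined by taking for $J$ the matrix
$$K(\rho,\alpha)=(2t)^{-1}\mathrm{diag}\big(1,(1-\rho^2)/3\big).$$

Put $\varepsilon=2(\gamma t)^{1/2}$. Let $\mathcal E(a,b)$ be the closed elliptical disc centered at the origin, with semiaxes $a$ in the $\rho$ direction and $b$ in the $\alpha$ direction. Then $B(\gamma,\theta)$ is the part in $T$ of
$$\theta+\mathcal E\big(\varepsilon,\sqrt3\,\varepsilon(1-\rho^2)^{-1/2}\big).\tag{2}$$
The proof below allows the whole of (2) to contribute inliers, so the treatment of the edges of $T$ is immaterial. Integration of $(\det K)^{1/2}$ gives $V(T)=\pi^2/(4\sqrt3\,t)$, thus $n=\pi/(2\sqrt3\,\varepsilon^2)$. Define
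$$\kappa=\int_{-1}^1(1+3y^2)^{1/2}dy=2+\frac{\sinh^{-1}\sqrt3}{\sqrt3}=2.760\ldots,\qquad p_*=\frac{4\kappa\varepsilon}{\pi}.$$

**Theorem 3.** *For lines in the unit disc, if $\gamma t\le10^{-4}$, then for all $N$ and $r$,*
$$F\le\frac{\pi}{8\sqrt3\,\gamma t}\sum_{i=r}^N\binom Ni p_*^{\,i}(1-p_*)^{N-i}.\tag{3}$$

This is [8, (30)] with the $O(t)$ term in the probability deleted. The range includes the values $\gamma=1/2$, $t=\frac12\times10^{-4}$ at which the bound is evaluated in [8].

In [8], $p_*$ is obtained as a leading order value for $p_m$, with lines near the circumference excluded. Those lines matter. As $\rho\to1$, the region $A(4\gamma,\theta)$ fills an annulus of width $2\varepsilon$, thus $p_m\ge4\varepsilon-4\varepsilon^2>p_*$ in the stated range. Consequently, (3) also implies (1) for lines, with no approximation.

### 5.2 Area Swept by a Set of Lines

The following estimate of Crofton type [9] is proved in the Appendix.

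**Lemma 2.** *Let $E$ be a bounded open convex set in the $(\rho,\alpha)$ plane on which $1-\rho^2\le W^2$, where $W>0$. Let $\omega(s)$ be the length of the range of $\rho-s\alpha$ on $E$. Then the union of the sets $M(\theta)$, $\theta\in E$, has area at most $\int_{-W}^W\omega(s)\,ds$.*

For an ellipse with semiaxes $a,b$, the width is $\omega(s)=2(a^2+s^2b^2)^{1/2}$. The width of a vector sum of sets is the sum of their widths.

### 5.3 Proof of Theorem 3

The hypothesis is $\varepsilon\le1/50$. The plan is to apply Lemma 1 with $\nu(\Phi)\le n$ and $p=p_*$. Chords far from the center of $D$ are short, so larger ellipses of parameters can be used for them. The saving pays for the variation of $K$.

*The regions and the measure.* Call $\theta=(\rho,\alpha)\in T$ *inner* if $1-\rho^2\ge\varepsilon$. If $\theta$ is not inner, then each of its inliers satisfies $\|x\|^2\ge(\rho-\varepsilon)^2>1-3\varepsilon$. The annulus $\|x\|^2>1-3\varepsilon$ in $D$ has probability $3\varepsilon<p_*$. It is taken as one of the regions $U$, with mass 1.

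The other regions are indexed by $\phi=(u,\beta)$, where $-\varepsilon\le u\le1+\varepsilon$ and $\beta$ is an angle modulo $2\pi$. Set
$$c=0.97,\qquad W=W(u)=\big(1-\max\{u-2\varepsilon,0\}^2\big)^{1/2},$$
and let $C(u)$ be the interior of $\mathcal E(c\varepsilon,\sqrt3\,c\varepsilon/W^2)$. Say that $\phi$ *serves* an inner point $\theta$ if $\theta-\phi\in C(u)$ for some representative of $\beta$. Let $U(\phi)$ be the union of the $A(\gamma,\theta)$ over the points served by $\phi$. The density of $\nu$ is the reciprocal of the area of $C(u)$,
$$d\nu=\frac{W^2\,du\,d\beta}{\sqrt3\,\pi c^2\varepsilon^2}.$$

*Each inner point is served with mass 1.* Let $\theta$ be inner and let $u=\rho+c\varepsilon z$, $|z|<1$. Then $W^2\ge1-\rho^2\ge\varepsilon$, so the second semiaxis of $C(u)$ is less than $\pi$. The angles $\beta$ for which $(u,\beta)$ serves $\theta$ therefore form an arc of length $2\sqrt3\,c\varepsilon W^{-2}(1-z^2)^{1/2}$. The points serving $\theta$ have mass
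$$\frac2\pi\int_{-1}^1(1-z^2)^{1/2}dz=1.$$

*The total mass is less than $n$.* Since $\int_{-\varepsilon}^{1+\varepsilon}W^2du\le3\varepsilon+2/3$ and $\varepsilon\le1/50$,
$$\nu(\Phi)\le1+\frac{2(3\varepsilon+2/3)}{\sqrt3\,c^2\varepsilon^2}<\frac{0.9}{\varepsilon^2}<\frac{\pi}{2\sqrt3\,\varepsilon^2}=n.$$

*Each region has probability at most $p_*$.* Suppose that $\phi$ serves at least one point. Set
$$\rho_1=\min\{u+\varepsilon,(1-\varepsilon)^{1/2}\},\qquad w=(1-\rho_1^2)^{1/2}\ge\varepsilon^{1/2}.$$
Every point served by $\phi$ has $u-\varepsilon<\rho\le\rho_1$. It follows that
$$\max\{\rho_1-3\varepsilon,0\}\le\max\{u-2\varepsilon,0\}\le\rho_1,$$
thus
$$w^2\le W^2\le w^2+6\varepsilon\rho_1.\tag{4}$$

Up to shifts of $\alpha$ by multiples of $2\pi$, the ellipses (2) of the points served by $\phi$ all lie in the open convex set
$$E=\phi+C(u)+\mathcal E(\varepsilon,\sqrt3\,\varepsilon/w).$$
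On $E$ the first coordinate is within $2\varepsilon$ of $u$, so $1-\rho^2\le W^2$. Lemma 2, the substitution $s=Wy$, and the inequalities $w\le W\le1$ yield
$$\begin{aligned}\pi P(U(\phi))&\le2\varepsilon\int_{-W}^W\Big[(1+3s^2/w^2)^{1/2}+c\,(1+3s^2/W^4)^{1/2}\Big]ds\\&=2\varepsilon\int_{-1}^1\Big[W(1+3y^2W^2/w^2)^{1/2}+c\,(W^2+3y^2)^{1/2}\Big]dy\\&\le2\kappa\varepsilon\,(W^2/w+c).\end{aligned}\tag{5}$$

By (4), $W^2/w\le w+6\varepsilon\rho_1/w$. There are two cases.

1. If $w\ge1/2$, then $w^2+\rho_1^2=1$ and the Cauchy-Schwarz inequality give $W^2/w\le(1+144\varepsilon^2)^{1/2}<1.03$.
2. If $\varepsilon^{1/2}\le w\le1/2$, then the convexity of $w+6\varepsilon/w$ gives $W^2/w\le\max\{7\varepsilon^{1/2},\,1/2+12\varepsilon\}<1$.

In both cases $W^2/w+c<2$, and (5) gives $P(U(\phi))\le p_*$. Lemma 1 now yields (3). $\square$

## 6 Conclusion

The factor $n$ in (1) need not be the size of any finite list of structures. It arises directly as a ratio of volumes, because each false detection is accompanied by an ellipsoid of detections at twice the tolerance. Under (H1) and (H2), this fact and Markov's inequality are the whole proof.

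Two problems are not settled here:

1. Decide whether the factor $1+o(1)$ in Theorem 2 can be removed for all sufficiently small $t$.
2. Extend the exact bound in Theorem 3 to larger $\gamma t$ and to structures such as circles and ellipses.

## Appendix

### Proof of Lemma 2

The area formula [5, Section 3.3] states that, for a Lipschitz map from a rectangle to $\mathbb R^2$, the integral of the absolute Jacobian equals the integral over $\mathbb R^2$ of the number of preimages. Let $\sigma\mapsto(\rho(\sigma),\alpha(\sigma))$ be an arc length parameterization of $\partial E$, and apply the formula to
$$\Psi(\sigma,s)=\rho\,e(\alpha)+s\,e'(\alpha),\qquad|s|\le W.$$
The partial derivatives are $(\dot\rho-s\dot\alpha)e+\rho\dot\alpha\,e'$ and $e'$, so the absolute Jacobian is $|\dot\rho-s\dot\alpha|$. For fixed $s$, the linear function $\rho-s\alpha$ rises once and falls once around the convex curve $\partial E$. Hence
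$$\int_{-W}^W\!\int|\dot\rho-s\dot\alpha|\,d\sigma\,ds=2\int_{-W}^W\omega(s)\,ds.$$

It remains to show that each $x\in M(\theta)$, $\theta\in E$, has at least two preimages. The curve $\alpha\mapsto(x\cdot e(\alpha),\alpha)$, $\alpha\in\mathbb R$, passes through the point $\theta$ of the open set $E$ and is unbounded in both directions. It therefore meets $\partial E$ in two distinct points. At each of them, $x=\rho\,e(\alpha)+s\,e'(\alpha)$ with $s^2=\|x\|^2-\rho^2\le W^2$, as required. $\square$
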